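# Optimal Rates for Learning the True Label Distribution of a Teacher's Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher is useful for knowledge distillation when its predictions on its own training inputs are close to the true label distribution. Dong, Liu and Shang (2022) stated a bound on this error under a mixed-feature data model. Their bound does not vanish with unlimited data, even for an invariant feature extractor. We determine the optimal rate. With $N$ examples, $K$ classes and $V$ features, a teacher trained with a bounded likelihood-ratio objective has mean squared Hellinger error $O(KV/N+\varepsilon^2)$, where $\varepsilon$ measures the extractor's departure from invariance. The bound is uniform in the number of patches, the co-occurrence of features and the size of the logits, and no teacher can improve its first term. Cross-entropy training attains it up to a logarithmic factor, and we show that this factor can really be lost. As a special case, multinomial logistic regression with $d$ parameters can be estimated at rate $d/N$ on every fixed design, which removes the logarithm from the best previous assumption-free bounds.

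## 1 Introduction

In knowledge distillation, a student network is fitted to the soft predictions of a teacher (Hinton et al., 2015). These predictions help to the extent that they approximate the true label distribution (Menon et al., 2021; Dao et al., 2021). The student usually reuses the teacher's training inputs, so the approximation must hold at the very points whose labels the teacher could have memorized.

Dong, Liu and Shang (2022), henceforth DLS, studied this problem for inputs made of $M$ patches, each showing one of $V$ features. Their main theorem concerns an empirical risk minimizer (ERM) whose feature extractor is $L_X$-Lipschitz and $L_\Gamma$-robust to transformations. It asserts that at any training input $x$, with probability $1-\delta$,

$$\|f(x)-p^*(x)\|\le \tilde O\Big(\sqrt{\tfrac{KM}{NV\delta}}\Big)+\tilde O\Big(\tfrac MV\Big)+\tilde O\big(L_X\nu\delta^{-1/2}\big)+\tilde O(L_\Gamma). \tag{1}$$

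Here $p^*$ is the true label distribution and $\nu$ bounds the variance of a patch. The second term does not decay with $N$. Moreover, (1) needs correction: the modified softmax used to derive it can have a constant bias (Proposition 3.2), and a larger vocabulary makes estimation harder (Theorem 4.1).

We use the standard softmax and give a teacher for which, with probability $1-\delta$,

$$\|f(x)-p^*(x)\|_1\le \frac{C}{\sqrt\delta}\Big(\sqrt{\tfrac{KV}{N}}+L_X\sqrt\nu+L_\Gamma\Big), \tag{2}$$

with an absolute constant $C$.

Existing statistical theory does not give (2), even for two classes and an invariant extractor. That case is logistic regression with $d=V$ unbounded parameters and an arbitrary design. The best squared-error bounds we know for it have order $d\log(N/d)/N$ (Baraud and Chen, 2020). For the likelihood-ratio statistic, the logarithm is known to be unavoidable (Chardon, Pathak and Zhivotovskiy, 2026).

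Our contributions are the following.

- We prove (2), together with an exponential tail bound on the average error. There is no $M/V$ term, no logarithm and no assumption on feature co-occurrence (Theorems 3.7 and 3.9).
- We prove that $\sqrt{KV/(N\delta)}$ is optimal over all teachers, and that the extractor terms are attained (Theorem 4.1 and Proposition 4.3).
- We show that ERM satisfies (2) up to a logarithmic factor, and that this factor cannot be removed for ERM (Theorems 3.9 and 4.2).

## 2 Preliminaries

We observe i.i.d. examples $(x_i,y_i)$, $i\in[N]$, with labels in $[K]$, $K\ge2$. For distributions $p,q$ on $[K]$, put

$$h^2(p,q)=1-\sum_k\sqrt{p_kq_k},\qquad \Delta(p,q)=\frac12\sum_k\frac{(p_k-q_k)^2}{p_k+q_k},\qquad \mathrm{TV}(p,q)=\frac12\|p-q\|_1 .$$

The Hellinger distance $h$ is a metric, and

$$\mathrm{TV}^2\le\Delta\le1,\qquad h^2\le\Delta\le 2h^2 .$$

**What the teacher usually minimizes.** Standard training minimizes the total cross-entropy $-\sum_i\log f(x_i)_{y_i}$.

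**What the student needs.** We measure a teacher by

$$\mathrm{Err}(f)=\frac1N\sum_{i=1}^N h^2\big(f(x_i),p^*(x_i)\big).$$

For any loss with values in $[0,1]$, replacing the soft labels $p^*(x_i)$ by $f(x_i)$ changes the training objective of every student by at most $\sqrt{2\,\mathrm{Err}(f)}$.

**Questions.**

1. How small can $\mathrm{Err}$ be made?
2. Does cross-entropy training reach that level?

Section 3 gives the upper bounds and Section 4 the lower bounds. All proofs are in Appendix A.

## 3 Learning the True Label Distribution at the Optimal Rate

### 3.1 Notation and Problem Setup

**Notation.** The vocabulary $\mathcal Z$ has size $V$, and $d=(K-1)V$. The letters $c,C$ denote positive absolute constants that may change from line to line. An unmarked norm is Euclidean.

**Data distribution.** We use the model of DLS, allowing arbitrary dependence among the features of an input.

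**Definition 3.1 (Mixed-feature distribution).** An example is generated as follows.

1. Draw feature names $(z_1,\dots,z_M)$ from any distribution on $\mathcal Z^M$.
2. Draw representations $\tilde x_m\sim p_X(\cdot|z_m)$. The law $p_X(\cdot|z)$ is supported on $\mathcal X_z\subset\mathbb R^b$ and satisfies $\mathbb E\|\tilde x-\mathbb E\tilde x\|^2\le\nu$.
3. Apply random transformations $\gamma_m\in\mathcal T$ to obtain the patches $\gamma_m(\tilde x_m)$. Together they form the input $x$.
4. Draw $y$ from $p^*(x)\propto\big(\prod_m p_Y(\cdot|z_m)\big)^{1/M}$.

The entries of $p_Y(\cdot|z)$ are positive but may be arbitrarily small. DLS omit the normalization in step 4, which is needed to obtain a probability vector. So that $p^*$ is a function of $x$, we take the sets $\mathcal P_z=\mathcal X_z\cup\bigcup_\gamma\gamma(\mathcal X_z)$ to be disjoint. We write $x_{im}$ for the $m$-th patch of $x_i$.

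**Network architecture.** Let $g=w_Cf_E$ be the feature extractor followed by the linear head, so that $g$ maps a patch to $K$ logits. The network is

$$f_g(x_i)=\mathrm{softmax}\Big(\frac1M\sum_m g(x_{im})\Big).$$

DLS instead use a modified softmax, equal to $\prod_m\mathrm{softmax}(g(x_{im}))^{1/M}$. It has to be replaced, for the following reason.

**Proposition 3.2 (Bias of the modified softmax).** Let $K=M=2$. For every even $V$ there is a mixed-feature distribution with i.i.d. uniform names such that, as $N\to\infty$, the invariant ERM with the modified softmax has $\ell_1$ error tending to $0.4$ on half of the inputs.

The right side of (1) tends to zero in this example as $N$ and $V$ grow.

**Learning.** Fix a class $\mathcal F$ of networks. An *ERM teacher* is a member of $\mathcal F$ whose total cross-entropy is within $1$ of the infimum. For the second teacher, define

$$T(f,f')=\sum_{i=1}^N\frac{f'(x_i)_{y_i}-f(x_i)_{y_i}}{f'(x_i)_{y_i}+f(x_i)_{y_i}},\qquad \Upsilon(f)=\sup_{f'\in\mathcal F}T(f,f').$$

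A *$\rho$-teacher* is a member of $\mathcal F$ for which $\Upsilon$ is within $1$ of its infimum. This is a variant of the $\rho$-estimator of Baraud, Birgé and Sart (2017). Each summand of $T$ equals $\tanh(\frac12\log r)$ for a likelihood ratio $r$, and using $\log r$ instead recovers ERM. Both teachers always exist, and we take them to be chosen measurably.

### 3.2 A Hypothetical Case: Invariant Feature Extractor

Suppose first that $\mathcal F$ consists of all networks for which $g$ takes a constant value $\theta_z\in\mathbb R^K$ on each $\mathcal P_z$. Let $a_{iz}$ be the fraction of patches of $x_i$ named $z$. The predictions are

$$q_i^\theta=\mathrm{softmax}\Big(\sum_z a_{iz}\theta_z\Big).$$

Only logit differences matter, so there are $d$ free parameters. The truth is $p_i:=p^*(x_i)=q_i^{\theta^*}$, with $\theta^*_z=\log p_Y(\cdot|z)$.

In this subsection we condition on the inputs. The vectors $a_i\in\mathbb R^V$ may be arbitrary, so the results cover every fixed-design multinomial logistic model.

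We start with a geometric fact. Write $w(S)=\mathbb E\sup_{s\in S}\langle\zeta,s\rangle$ for the Gaussian width, where $\zeta$ is a standard Gaussian vector. The function $\tanh$ acts coordinatewise.

**Lemma 3.3 (Local width of a saturated subspace).** For every subspace $U\subset\mathbb R^n$ of dimension at most $d$ and every $R\ge d$,

$$w\big(\{\tanh v:\ v\in U,\ \|\tanh v\|^2\le R\}\big)\le C\sqrt{dR}.$$

A VC argument alone would give an extra factor $\sqrt{\log(n/R)}$. The gain comes from centering at the origin: only $O(R)$ coordinates can saturate, and the others behave linearly.

The true logits may be far from the origin. The next lemma moves the problem there by comparing the observed label with two fresh labels.

**Lemma 3.4 (Reduction to three labels).** Let $p,q$ be positive distributions on $[K]$ and let $r_k=q_k/p_k$. Fix a class $k_0$, draw $k_1,k_2$ independently from $p$, and put

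$$\psi=\frac{r_{k_0}-1}{r_{k_0}+1},\qquad G=\frac{2r_{k_0}-r_{k_1}-r_{k_2}}{2r_{k_0}+r_{k_1}+r_{k_2}} .$$

Then $\psi+\frac1{300}\big(\Delta(p,q)+\psi^2\big)\le\mathbb E\big[G+G^2/8\big]$.

The softmax normalizers cancel in $G$. Also, when $k_0\sim p$ the three labels are exchangeable, however unbalanced $p$ is. These two facts lead to a uniform comparison with the truth. Write

$$\psi_i(\theta)=\frac{q_i^\theta(y_i)-p_i(y_i)}{q_i^\theta(y_i)+p_i(y_i)},\qquad \Delta_i(\theta)=\Delta(p_i,q_i^\theta).$$

**Lemma 3.5 (Uniform bound for the bounded objective).** Let

$$W=\sup_\theta\sum_i\Big[\psi_i(\theta)+\tfrac1{300}\big(\Delta_i(\theta)+\psi_i(\theta)^2\big)\Big].$$

With probability at least $1-\delta$, $W\le C(d+\log(1/\delta))$.

The counterpart for cross-entropy extends to $K$ classes a hyperplane-counting bound of Chardon, Pathak and Zhivotovskiy (2026).

**Lemma 3.6 (Uniform bound for cross-entropy).** Let $N\ge V$ and

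$$W_0=\sup_\theta\sum_i\Big[\tfrac12\log\frac{q_i^\theta(y_i)}{p_i(y_i)}+h^2(p_i,q_i^\theta)\Big].$$

Then $\mathbb Ee^{W_0}\le(2KN/V)^d$.

**Theorem 3.7 (Error in the hypothetical case).** For every design $(a_i)$ and every $\theta^*$, with probability at least $1-\delta$, every $\rho$-teacher satisfies

$$\mathrm{Err}(f)\le C\,\frac{d+\log(1/\delta)}{N}.$$

If $N\ge V$, the same holds for ERM teachers with $d\log(2KN/V)$ in place of $d$.

### 3.3 Realistic Case

We now let the extractor vary within a feature. It can then use this variation to memorize labels.

**Definition 3.8 (Admissible class).** A nonempty class $\mathcal F=\{f_g:g\in\mathcal G\}$ is *admissible* if every $g\in\mathcal G$ has the following properties.

- *Lipschitz continuity:* $\|g(\tilde x)-g(\tilde x')\|_\infty\le L_X\|\tilde x-\tilde x'\|$ whenever $\tilde x,\tilde x'$ lie in the same $\mathcal X_z$.
- *Transformation robustness:* $\|g(\gamma(\tilde x))-g(\tilde x)\|_\infty\le L_\Gamma$ for all $\gamma\in\mathcal T$ and $\tilde x\in\bigcup_z\mathcal X_z$.
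- *Free feature logits:* adding an arbitrary constant vector to $g$ on any one $\mathcal P_z$ gives another member of $\mathcal G$.

The first two conditions are those of DLS, with the norm of the head absorbed into the constants. The third is implicit in their proof, which optimizes patch predictions subject only to within-feature constraints. The class of all $g$ with the first two properties has the third automatically. We call it the *full class*.

**Theorem 3.9 (Error in the realistic case).** Take any mixed-feature distribution and any admissible class, and put $\varepsilon=L_X\sqrt\nu+L_\Gamma$.

(a) With probability at least $1-\delta$, every $\rho$-teacher satisfies

$$\mathrm{Err}(f)\le C\Big(\frac{KV+\log(1/\delta)}{N}+\varepsilon^2\Big).$$

(b) If $N\ge V$, every ERM teacher satisfies

$$\mathbb E\,\mathrm{Err}(f)\le C\Big(\frac{KV\log(2KN/V)}{N}+\varepsilon^2\Big).$$

(c) Suppose the choice of teacher does not depend on the order of the examples. For each $i$, with probability at least $1-\delta$, the $\rho$-teacher satisfies (2) at $x=x_i$. For $N\ge V$ so does the ERM teacher, with $KV\log(2KN/V)$ in place of $KV$.

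Memorization can improve either objective by order $N\varepsilon$. A direct comparison with $p^*$ would therefore give only $\varepsilon$ in place of $\varepsilon^2$. We compare instead with a network that has the true feature logits and memorizes at least as well as the teacher. The first-order gains then cancel.

## 4 Lower Bounds

**No teacher has a better statistical term.**

**Theorem 4.1 (Minimax lower bound).** Let $K\ge2$, $V\ge3$, $M,N\ge1$ and $\beta\in(0,1]$. For every learning rule, even one that is given the feature names, there is a mixed-feature distribution under which

$$\mathbb P\Big(\|f(x_1)-p^*(x_1)\|_1\ge c\min\Big\{1,\sqrt{\tfrac{KV}{N\beta}}\Big\}\Big)\ge c\beta .$$

The names can be taken i.i.d. if $\beta=1$ or $M=1$. There is also a distribution with i.i.d. names under which $\mathbb E\,\mathrm{Err}(f)\ge c\min\{1,KV/N\}$.

Together with Theorem 3.7, this shows that the minimax error in the invariant case has order $\min\{1,KV/N\}$ for every $M$. Taking $\beta$ proportional to $\delta$ shows that the first term of (2) is optimal in $K$, $V$, $N$ and $\delta$.

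**Cross-entropy is not optimal.**

**Theorem 4.2 (ERM loses a logarithm).** Let $K=2$, $V\ge8$ and $N\ge CV$. There are an $M$ and a mixed-feature distribution such that every ERM teacher over the invariant class satisfies

$$8\,\mathbb E\,\mathrm{Err}(f)\ \ge\ \mathbb E\,\frac1N\sum_i\|f(x_i)-p^*(x_i)\|_1^2\ \ge\ c\,\frac{V\log(N/V)}{N}.$$

In the construction, ERM gains a logarithmic amount on one rare label by distorting its predictions on many common inputs. Under the bounded objective, a single label contributes at most $1$.

**The extractor terms are attained.**

**Proposition 4.3 (Cost of non-invariance).** Let $\mathcal F$ be the full class and $\nu>0$.

(a) If $0<\varepsilon\le c$ and $N\ge C/\varepsilon$, there is a mixed-feature distribution under which, with probability at least $1/2$, both teachers have $\frac1N\sum_i\|f(x_i)-p^*(x_i)\|_1\ge c\varepsilon$.

(b) Let $L_X=0$ and $\delta\le c$. There is a mixed-feature distribution such that, for all sufficiently small $L_\Gamma$ and then all sufficiently large $N$, exact ERM has $\|f(x_1)-p^*(x_1)\|_1\ge cL_\Gamma/\sqrt\delta$ with probability at least $\delta$.

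Thus the factor $\delta^{-1/2}$ multiplying $L_\Gamma$, which is absent from (1), is necessary for ERM in our setting.

## 5 Related Work

**Teachers as probability estimators.** Menon et al. (2021) and Dao et al. (2021) relate student risk to the teacher's distance from $p^*$. Morad, Shlezinger and Eldar (2026) and Xie, Schmidt and Duchi (2026) study how soft labels affect the student's optimization. The question studied here, the data model and the two regularity conditions are due to DLS.

**Estimation without design assumptions.** The min–max principle behind the $\rho$-teacher comes from Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018). Baraud and Chen (2020, Theorem 1) apply it to regression in one-parameter exponential families and obtain the rate $d(1+\log_+(N/d))/N$. Their theorem also covers misspecification, random design and general VC classes. Theorem 3.7 removes the logarithm for well-specified logistic models on a fixed design, and allows any number of classes.

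Chardon, Pathak and Zhivotovskiy (2026) show that the worst-case log-likelihood ratio in binary logistic regression has order $d\log(eN/d)$ for $d\ge3$. They do not study estimation error, and a large likelihood ratio does not imply inaccurate probabilities. Theorem 4.2 uses polynomial designs, as they do, and adds a coupling between rare and common inputs. For Gaussian or regular designs, sharper guarantees for maximum likelihood are available (Chardon, Lerasle and Mourtada, 2024; Chen and Mazumdar, 2026).

**Proof techniques.** Lemma 3.3 combines the leverage-score bound for uniform samples of Cohen et al. (2015) with random sampling in the style of Clarkson and Shor (1989). Lemma 3.5 bounds an offset process in the sense of Liang, Rakhlin and Sridharan (2015). Theorem 4.1 uses a truncated form of the van Trees argument (Gill and Levit, 1995).

## 6 Conclusion and Future Work

A teacher can learn the true label distribution of its training inputs with squared error of order $KV/N+\varepsilon^2$. The first term is minimax optimal, and cross-entropy can miss it by a logarithm. The second term is attained, which supports the Lipschitz and consistency regularization proposed by DLS. Two questions remain open: whether the optimal rate can be reached efficiently, and whether ERM reaches it when feature names are independent.

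## References

- Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46, 2018.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
- Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657, 2020.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint, 2024.
- H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
- J. Chen and A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
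- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- T. Dao, G. Kamath, V. Syrgkanis and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.
- C. Dong, L. Liu and J. Shang. Toward student-oriented teacher network training for knowledge distillation. arXiv:2206.06661, 2022.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- A. Menon, A. Rawat, S. Reddi, S. Kim and S. Kumar. A statistical perspective on distillation. *ICML*, 2021.
- I. Morad, N. Shlezinger and Y. Eldar. SGD-based knowledge distillation with Bayesian teachers: theory and guidelines. arXiv:2601.01484, 2026.
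- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Xie, L. Schmidt and J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230, 2026.

## Appendix A. Proofs

We use three standard facts (Vershynin, 2018; van der Vaart and Wellner, 1996, Section 2.6).

- **(F1) Sudakov–Fernique.** If $\|F(\theta)-F(\theta')\|\le L\|t(\theta)-t(\theta')\|$ for all $\theta,\theta'\in\Theta$, then $w(F(\Theta))\le L\,w(t(\Theta))$.
- **(F2) Gaussian concentration.** If $\|s\|^2\le R$ on $S$, then $\mathbb E\exp(\lambda\sup_{s\in S}\langle\zeta,s\rangle)\le\exp(\lambda w(S)+\lambda^2R/2)$ for all $\lambda>0$.
- **(F3) Global VC bound.** If $U\subset\mathbb R^m$ is a subspace of dimension at most $d$, then $w(\tanh U)\le C\sqrt{dm}$. This is Dudley's bound for a bounded VC-subgraph class of index $O(d)$.

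### A.1 Proposition 3.2

Give half of the names the label distribution $(0.9,0.1)$ and the other half $(0.1,0.9)$. Draw the first name uniformly. Draw the second uniformly from the same half with probability $\pi$, and from the other half otherwise.

With the modified softmax, the empirical risk is a sum of separate terms, one for each name. It is minimized when $\mathrm{softmax}(\theta_z)$ equals the label frequency among the occurrences of $z$. For the class favored by $z$, this frequency tends to $0.9\pi+0.5(1-\pi)$.

The two names of an input lie in the same half with probability $\pi$. On such inputs the true probability of the favored class is $0.9$, so the $\ell_1$ error tends to $0.8(1-\pi)$. Taking $\pi=1/2$ gives i.i.d. uniform names. ∎

The appendix of DLS additionally assumes that the KL divergence between two features' label distributions is a concave decreasing function of their pointwise mutual information. The choice $\pi=3/4$ satisfies this with an affine function, and still has limiting error $0.2$.

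### A.2 Lemma 3.3

Let $S$ be the set in the lemma. For $A\subset[n]$, let $v_A$ be the restriction of $v$ to $A$, and define

$$\sigma_j(A)=\sup\{v_j^2:\ v\in U,\ \|v_A\|\le1\}\in[0,\infty],\qquad \tau_j(A)=\min\{1,\sigma_j(A)\}.$$

For $j\in A$, $\tau_j(A)$ is a diagonal entry of the orthogonal projector onto $\{v_A:v\in U\}$. For $j\notin A$, we have $\tau_j(A\cup\{j\})=\sigma_j(A)/(1+\sigma_j(A))$, read as $1$ when $\sigma_j(A)=\infty$. Hence

$$\sum_{j\in A}\tau_j(A)\le d,\qquad \tau_j(A)\le2\tau_j(A\cup\{j\})\quad\text{for all }j. \tag{3}$$

Call $A$ *good* if $\sum_{j\in[n]}\tau_j(A)\le24R$. Put

$$S_A=\{\tanh v\in S:\ \|v_A\|^2\le4d\}.$$

**Step 1: for good $A$, the set $S_A$ has small width.** Let $H=\{j:\tau_j(A)=1\}$, so that $|H|\le24R$. By (F3), the coordinates in $H$ contribute at most $C\sqrt{dR}$ to $w(S_A)$.

For $j\notin H$ there is $c_j\in\mathbb R^A$ with $\|c_j\|^2=\tau_j(A)$ and $v_j=\langle c_j,v_A\rangle$ for all $v\in U$. Since $\tanh$ is $1$-Lipschitz, (F1) bounds the contribution of these coordinates by

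$$2\sqrt d\ \mathbb E\Big\|\sum_{j\notin H}\zeta_jc_j\Big\|\le2\sqrt{24dR}.$$

Thus $w(S_A)\le C\sqrt{dR}$.

**Step 2: a random $A$ captures each point of $S$.** Include each index in $A$ independently with probability $\alpha=d/(2R)\le1/2$. Fix $\tanh v\in S$ and let $B=\{j:|v_j|>1\}$. Since $\min\{x^2,1\}\le2\tanh^2x$, we have $|B|\le2R$ and $\sum_{j\notin B}v_j^2\le2R$. In particular,

$$\mathbb P(A\cap B=\emptyset)\ge e^{-2\alpha|B|}\ge e^{-2d}.$$

Condition on this event. Then $\mathbb E\|v_A\|^2\le2\alpha R=d$, and (3) gives

$$\mathbb E\sum_j\tau_j(A)\le|B|+2\sum_{j\notin B}\mathbb E\,\tau_j(A\cup\{j\})=|B|+\frac2\alpha\,\mathbb E\sum_{j\in A}\tau_j(A)\le6R .$$

By Markov's inequality, with conditional probability at least $1/2$, the set $A$ is good and $\tanh v\in S_A$. The unconditional probability is therefore at least $e^{-2d}/2$.

**Step 3: averaging over $A$.** By Step 2, for every $\zeta$ and $\lambda>0$,

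$$\sup_{s\in S}e^{\lambda\langle\zeta,s\rangle}\le2e^{2d}\,\mathbb E_A\Big[\mathbf 1\{A\text{ good}\}\sup_{s\in S_A}e^{\lambda\langle\zeta,s\rangle}\Big].$$

Take the expectation over $\zeta$. Jensen's inequality, (F2) and Step 1 give

$$w(S)\le\frac{2d+\log2}{\lambda}+C\sqrt{dR}+\frac{\lambda R}2 .$$

Choose $\lambda=\sqrt{d/R}$. ∎

### A.3 Lemma 3.4

Put $r=r_{k_0}$ and $t=(r_{k_1}+r_{k_2})/2$, so that $\mathbb Et=1$. We have the identity

$$G=\frac{r-t}{r+t}=\psi-\frac{2r(t-1)}{(r+1)^2}+J,\qquad J=\frac{2r}{r+t}\Big(\frac{t-1}{r+1}\Big)^2 .$$

Hence $\mathbb E[G+G^2/8]=\psi+Q$, where $Q=\mathbb E[J+G^2/8]$. It suffices to show that $\psi^2\le74Q$ and $\Delta\le206Q$.

**The bound on $\psi^2$.** If $t>2r$, then $|G|>1/3$, so $\psi^2\le1\le72\cdot G^2/8$. If $t\le2r$, then

$$|\psi|\le\frac{|r-t|}{r+1}+\frac{|t-1|}{r+1}\le3|G|+\sqrt{3J/2},$$

and Cauchy–Schwarz gives $\psi^2\le74(G^2/8+J)$. Taking expectations yields $\psi^2\le74Q$.

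**The bound on $\Delta$.** If $r\notin[1/4,4]$, then $\Delta\le1\le\frac{25}9\psi^2\le206Q$.

If $r\in[1/4,4]$, then $2r/(r+1)^2\ge8/25$ and $r+t\le4(1+t)$. So $J\ge\frac2{25}\varphi(t)$, where $\varphi(t)=(t-1)^2/(t+1)$ is convex. Jensen's inequality in $k_2$ gives

$$\mathbb E\varphi(t)\ge\mathbb E\varphi\Big(\frac{r_{k_1}+1}2\Big)\ge\frac16\,\mathbb E\varphi(r_{k_1})=\frac\Delta3 .$$

Thus $\Delta\le\frac{75}2Q$. ∎

### A.4 Lemma 3.5

Let $k_{i0}=y_i$, and draw $k_{i1},k_{i2}\sim p_i$ independently. For $j\in\{0,1,2\}$ put $r_{ij}=q_i^\theta(k_{ij})/p_i(k_{ij})$. Let $G_{ij}$ be the quantity $G$ of Lemma 3.4 with $k_{ij}$ in the role of $k_0$ and the other two labels in the roles of $k_1,k_2$. Set $F_{ij}=G_{ij}+G_{ij}^2/8$.

Let $j_1,\dots,j_N$ be uniform on $\{0,1,2\}$, independent of each other and of the labels. Lemma 3.4, Jensen's inequality and exchangeability give, for $\lambda>0$,

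$$\mathbb Ee^{\lambda W}\le\mathbb E\exp\Big(\lambda\sup_\theta\sum_iF_{i0}\Big)=\mathbb E\exp\Big(\lambda\sup_\theta\sum_iF_{ij_i}\Big). \tag{4}$$

From now on, condition on all the labels $k_{ij}$.

**Step 1: geometry.** Define

$$t_{i,jl}=\frac{r_{ij}-r_{il}}{r_{ij}+r_{il}}=\tanh\Big(\frac12\log\frac{r_{ij}}{r_{il}}\Big).$$

The logarithm is a linear function of the logit differences of $\theta-\theta^*$. So the vector $t(\theta)=(t_{i,jl})_{i,\,j<l}$ ranges over $\tanh U$ for a subspace $U\subset\mathbb R^{3N}$ of dimension at most $d$.

Direct substitution shows that $1+G_{i0}$ is the harmonic mean of $1+t_{i,01}$ and $1+t_{i,02}$, and likewise for the other two indices. The harmonic mean has partial derivatives in $[0,2]$, and $|G_{ij}|\le1$. Therefore

$$\|F(\theta)-F(\theta')\|\le C\|t(\theta)-t(\theta')\|,\qquad F(\theta^*)=0,\quad t(\theta^*)=0. \tag{5}$$

**Step 2: negative drift.** The definition of $G_{ij}$ gives $\sum_j(3-G_{ij})^{-1}=1$. Using $\frac9{3-G}=3+G+\frac{G^2}{3-G}$, we obtain

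$$\sum_jG_{ij}=-\sum_j\frac{G_{ij}^2}{3-G_{ij}}\le-\frac14\sum_jG_{ij}^2 .$$

Next, if $r_{i0}\ge r_{i1}\ge r_{i2}$, then

$$G_{i0}\ge\frac{r_{i0}-r_{i2}}{3r_{i0}+r_{i2}}\ge\frac13\max_{j,l}|t_{i,jl}| .$$

The other orderings are symmetric, so $\|t\|^2\le27\|G\|^2$. Together these give

$$\frac13\sum_{i,j}F_{ij}\le-\frac{\|G\|^2}{24}\le-\frac{\|t\|^2}{648}. \tag{6}$$

**Step 3: Gaussian comparison.** Realize $j_i$ as the position of the largest coordinate of $\zeta_i\sim\mathcal N(0,I_3)$. By symmetry,

$$\mathbb E[\zeta_{ij}\mid j_i]=\kappa\big(\mathbf 1\{j=j_i\}-\tfrac13\big)$$

for an absolute constant $\kappa>0$. By (6) and Jensen's inequality, the right side of (4), conditionally on the labels, is at most

$$\mathbb E\exp\Big(\lambda\sup_\theta\Big[\kappa^{-1}\langle\zeta,F(\theta)\rangle-\frac{\|t(\theta)\|^2}{648}\Big]\Big).$$

Split the parameters into shells $(\ell-1)d\le\|t(\theta)\|^2<\ell d$, for $\ell=1,2,\dots$. By (5), (F1) and Lemma 3.3, the image of shell $\ell$ under $F$ has width at most $Cd\sqrt\ell$, and $\|F\|^2\le C\ell d$ on it. By (F2), the last display is at most

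$$\sum_{\ell\ge1}\exp\Big(d\Big[C\lambda\sqrt\ell+C\lambda^2\ell-\frac{\lambda(\ell-1)}{648}\Big]\Big).$$

For a small enough absolute constant $\lambda$, the bracket is at most $C-c\ell$. Thus $\mathbb Ee^{\lambda W}\le e^{Cd}$, and Markov's inequality finishes the proof. ∎

### A.5 Lemma 3.6

For $\bar\theta=(\theta+\theta^*)/2$ we have $q_i^{\bar\theta}=\sqrt{p_iq_i^\theta}\big/\big(1-h^2(p_i,q_i^\theta)\big)$. Since $-\log(1-x)\ge x$, it follows that

$$e^{W_0}\le\sup_\theta\prod_i\frac{q_i^\theta(y_i)}{p_i(y_i)},\qquad\text{so}\qquad \mathbb Ee^{W_0}\le\sum_{y\in[K]^N}\sup_\theta\prod_iq_i^\theta(y_i).$$

Add an independent standard Gumbel variable to each of the $NK$ logits. By the Gumbel-max identity, $\prod_iq_i^\theta(y_i)$ is the probability that, for every $i$, class $y_i$ has the strictly largest perturbed logit. The sum above is therefore at most the expected number of label vectors $y$ produced in this way by some $\theta$.

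For fixed Gumbel variables, distinct label vectors occupy distinct open cells of an arrangement of at most $n=N\binom K2$ affine hyperplanes in $\mathbb R^d$. Since $n\ge d$, the number of cells is at most

$$\sum_{j\le d}\binom nj\le(en/d)^d\le(2KN/V)^d.\qquad∎$$

### A.6 Theorem 3.7

By the definition of $W$, we have $T(p,q^\theta)\le W-\frac1{300}\sum_i\Delta_i(\theta)$ for all $\theta$. In particular, $\Upsilon(p)\le W$. If $q^\theta$ is a $\rho$-teacher, antisymmetry of $T$ gives

$$\frac1{300}\sum_i\Delta_i(\theta)-W\le T(q^\theta,p)\le\Upsilon(q^\theta)\le W+1 .$$

Apply $h^2\le\Delta$ and Lemma 3.5.

An ERM teacher has log-likelihood ratio at least $-1$ against $p$, so $N\,\mathrm{Err}\le W_0+1/2$. Apply Lemma 3.6 and Markov's inequality. ∎

### A.7 Theorem 3.9

**Step 1: decomposing a network.** Two independent draws from $p_X(\cdot|z)$ have mean squared distance at most $2\nu$. So we can fix $c_z\in\mathcal X_z$ with $\mathbb E\|\tilde x-c_z\|^2\le2\nu$. For $g\in\mathcal G$ put

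$$\theta_z=g(c_z),\qquad \eta_i=\frac1M\sum_m\big(g(x_{im})-\theta_{z_{im}}\big)\in\mathbb R^K .$$

Write $q[\eta]$ for the distribution proportional to $(q_ke^{\eta_k})_k$. Then $f_g(x_i)=q_i^\theta[\eta_i]$. The range of $\eta_i$, meaning its largest coordinate minus its smallest, is at most

$$\omega_i=2L_\Gamma+\frac{2L_X}M\sum_m\|\tilde x_{im}-c_{z_{im}}\| .$$

The $\omega_i$ are i.i.d., do not depend on $g$, and satisfy $\mathbb E\omega_i^2\le8\varepsilon^2$. Put $\bar\omega_i=\min\{\omega_i,1\}$.

Call $\eta=(\eta_i)$ *attainable* if it arises from some $g\in\mathcal G$. Shifting feature logits changes $\theta$ freely and leaves $\eta$ fixed. So for every attainable $\eta$, the predictions $p[\eta]=(p_i[\eta_i])_i$ are realized in $\mathcal F$.

**Step 2: two perturbation bounds.** Let $\eta\in\mathbb R^K$ have range at most $\omega$. Then

$$\Big|\log\frac{q[\eta]_k}{q_k}\Big|\le\omega,\qquad h^2(q[\eta],q)\le\min\{\omega,1\}^2. \tag{7}$$

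The second bound follows from the first, since $h^2\le\frac12(e^{\omega/2}-1)^2$ and $h^2\le1$. Also,

$$\frac12\log\frac{q[\eta]_k}{p[\eta]_k}=\frac12\log\frac{q_k}{p_k}+s,\qquad |s|\le\min\Big\{\frac\omega2,\ \omega\,\mathrm{TV}(p,q)+\frac{\omega^2}2\Big\}. \tag{8}$$

To see this, translate $\eta$ into $[0,\omega]^K$. Then $2s=\log\langle p,e^\eta\rangle-\log\langle q,e^\eta\rangle$. Both inner products lie in $[1,e^\omega]$, so $|s|\le\omega/2$, which proves (8) for $\omega>1$. They differ by at most $(e^\omega-1)\mathrm{TV}$, so $|s|\le\omega\,\mathrm{TV}$ for $\omega\le1$.

**Step 3: proof of (a).** Let $I=\{i:\omega_i\le1\}$ and

$$\Lambda(\eta)=\frac12\sum_{i\in I}\log p_i[\eta_i]_{y_i}\le0 .$$

Take any $\theta$ and attainable $\eta,\eta'$. The $i$-th summand of $T(p[\eta],q^\theta[\eta'])$ is $\tanh(v_i+u_i+s_i)$, where

$$\tanh v_i=\psi_i(\theta),\qquad u_i=\frac12\log\frac{p_i[\eta_i']_{y_i}}{p_i[\eta_i]_{y_i}},$$

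and $s_i$ is as in (8). By (7), $|u_i|\le\omega_i$.

For $i\in I$, use $\tanh'=1-\tanh^2$ and $|\tanh''|\le1$ to get

$$\begin{aligned}\tanh(v_i+u_i+s_i)&\le\psi_i+(1-\psi_i^2)(u_i+s_i)+\tfrac12(u_i+s_i)^2\\&\le\psi_i+u_i+\omega_i\big(|\psi_i|+\sqrt{\Delta_i}\big)+2\omega_i^2\\&\le\psi_i+u_i+\tfrac1{600}(\psi_i^2+\Delta_i)+302\,\omega_i^2 .\end{aligned}$$

For $i\notin I$, the summand is at most $\psi_i+2=\psi_i+2\bar\omega_i^2$. Set $B=W+302\sum_i\bar\omega_i^2$. Summing over $i$ gives

$$T\big(p[\eta],q^\theta[\eta']\big)\le\Lambda(\eta')-\Lambda(\eta)+B-\frac1{600}\sum_i\Delta_i(\theta). \tag{9}$$

This inequality is deterministic, so $\eta$ and $\eta'$ may depend on the labels.

Choose an attainable $\eta^\circ$ for which $\Lambda(\eta^\circ)$ is within $1$ of the supremum of $\Lambda$ over attainable $\eta$. By (9), $\Upsilon(p[\eta^\circ])\le B+1$. Any $\rho$-teacher $f=q^\theta[\eta']$ therefore satisfies

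$$\frac1{600}\sum_i\Delta_i(\theta)-B-1\le T\big(f,p[\eta^\circ]\big)\le\Upsilon(f)\le B+2. \tag{10}$$

By (7) and the triangle inequality,

$$N\,\mathrm{Err}(f)\le2\sum_i\Delta_i(\theta)+2\sum_i\bar\omega_i^2\le C(B+1).$$

Lemma 3.5 bounds $W$. Since $\bar\omega_i^2\in[0,1]$, we have $\mathbb Ee^{\bar\omega_i^2}\le e^{16\varepsilon^2}$. Hence $\sum_i\bar\omega_i^2\le16N\varepsilon^2+\log(2/\delta)$ with probability at least $1-\delta/2$. A union bound proves (a).

**Step 4: proof of (b).** Let $f=q^\theta[\eta]$ be an ERM teacher, and write $h_i=h(p_i,q_i^\theta)$. The log-likelihood ratio of $f$ against $p[\eta]\in\mathcal F$ is at least $-1$. By (8) and the definition of $W_0$,

$$\sum_ih_i^2\le W_0+\frac12+\sum_i\Big(\sqrt2\,\omega_ih_i+\frac{\omega_i^2}2\Big)\le W_0+\frac12+\frac12\sum_ih_i^2+\frac32\sum_i\omega_i^2 .$$

Rearrange and apply (7) with the triangle inequality. Then take expectations, using $\mathbb EW_0\le d\log(2KN/V)$.

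**Step 5: proof of (c).** Integrating the tail in (a) bounds $\mathbb E\,\mathrm{Err}(f)$ for the $\rho$-teacher, and (b) bounds it for ERM. By exchangeability,

$$\mathbb E\|f(x_i)-p^*(x_i)\|_1^2\le8\,\mathbb E\,\mathrm{Err}(f).$$

Apply Markov's inequality. ∎

### A.8 Theorem 4.1

**The prior.** Call $n=V-1$ of the names *active*, and give the last name zero logits. With probability $\beta$, an input is active and has $M$ i.i.d. uniform active names. Otherwise all its patches carry the last name.

Let $\bar a_i=a_i-\mathbf 1/n\in\mathbb R^n$ for active inputs, and $\bar a_i=0$ otherwise. If $\Pi$ is the projector onto $\mathbf 1^\perp$, then $\mathbb E\,\bar a_i\bar a_i^\top=\beta\Pi/(Mn)$.

Draw the $K$ columns $\theta_{\cdot k}\in\mathbb R^n$ of the true active logits independently from $\mathcal N(0,M\Pi)$. The logits of $x_i$ are then $\langle\bar a_i,\theta_{\cdot k}\rangle$. By symmetry among classes, $\mathbb E[p_i(k)\mid\text{inputs}]=1/K$.

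Condition on $x_1$ being active, and put

$$s=M\|\bar a_1\|^2=\frac1M\sum_{m,m'}\Big(\mathbf 1\{z_{1m}=z_{1m'}\}-\frac1n\Big).$$

The indicators for distinct pairs $m<m'$ are pairwise independent. So $\mathbb Es=1-1/n\in[1/2,1]$ and $\mathrm{Var}(s)\le1/2$. The Paley–Zygmund and Markov inequalities give $\mathbb P(1/4\le s\le48)\ge1/48$.

**One class.** Fix $k$, and write $q=p_1(k)$ and $\hat q=f(x_1)_k$. Let $\partial$ denote differentiation in $\theta_{\cdot k}$ along the direction $M\bar a_1$. Then $\partial q=sq(1-q)\ge0$.

Given the inputs, the logits of $x_1$ are i.i.d. $\mathcal N(0,s)$. When $s\in[1/4,48]$, the following hold together with probability at least $c$:

- logit $k$ lies in $[-1,0]$;
- one fixed other logit lies in $[0,1]$;
- the exponentials of the remaining logits sum to at most $CK$.

On this event $c/K\le q\le1/2$. Hence, for an absolute constant $c_1>0$,

$$\mathbb P(\partial q\ge c_1/K)\ge c_1. \tag{11}$$

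Applying $\partial$ to the log of the joint density of $\theta$ and the labels, given the inputs, yields the score

$$S=-\langle\bar a_1,\theta_{\cdot k}\rangle+\sum_iM\langle\bar a_i,\bar a_1\rangle\big(\mathbf 1\{y_i=k\}-p_i(k)\big).$$

Its terms are uncorrelated, so

$$\mathbb ES^2\le\mathbb Es+\frac{\mathbb Es^2}K+\frac{N\beta\,\mathbb Es}{nK}\le\mathcal I:=2+\frac{N\beta}{nK}.$$

Let $\phi$ clip its argument to $[-\tau,\tau]$. For fixed data, $\hat q$ does not depend on $\theta$. Integration by parts therefore gives

$$\mathbb E\big[\mathbf 1\{|q-\hat q|<\tau\}\,\partial q\big]=-\mathbb E\big[\phi(q-\hat q)S\big]\le\tau\sqrt{\mathcal I}.$$

Take $\tau=c_1^2/(2K\sqrt{\mathcal I})$. With (11), this yields $\mathbb P(|q-\hat q|\ge\tau)\ge c_1/2$.

**All classes.** The fraction of classes with error at least $\tau$ has mean at least $c_1/2$. So it is at least $c_1/4$ with probability at least $c_1/4$. In that case $\|f(x_1)-p_1\|_1\ge c/\sqrt{\mathcal I}$.

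Removing the conditioning multiplies the probability by $\beta$. For some value of $\theta$ this probability is at least its prior average, which proves the first claim.

For the last claim, take $\beta=1$. The same prior works for every training index, so we may average $h^2\ge\|\cdot\|_1^2/8$ over the indices before selecting $\theta$. ∎

### A.9 Theorem 4.2

**Construction.** Form $J=\lfloor V/8\rfloor$ disjoint blocks of eight names, and let $n=N/J$. Each input picks a block uniformly and uses only names from it. The loss splits over blocks, so an ERM teacher is within $1$ of optimal on each block. It suffices to show that one block contributes at least $c\log n$ to the expected sum of squared errors.

Describe an input by the counts of the first seven names of its block. The eighth name pads the input to a common length $M$. The log-odds of an invariant network is then an arbitrary affine function of the seven counts.

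Let $m=\lfloor n^{1/5}\rfloor$, $\mu_j=(1,j,j^2)$ and $D=\lceil A\sqrt{n\log m}\rceil$, where $A$ is a constant chosen below. Use the following patterns, with $j,l\in[m]$.

| Pattern | Counts in $\mathbb Z^3\times\mathbb Z^3\times\mathbb Z$ | Probability within the block | Log-odds |
|---|---|---|---|
| $B_0$ | $(0,0,0)$ | $1/5$ | $\alpha$ |
| $B_1$ | $(0,0,1)$ | $1/5$ | $\alpha+t$ |
| $H_j$ | $(2\mu_j,0,0)$ | $1/(5m)$ | $\alpha+2P(j)$ |
| $H'_l$ | $(0,2\mu_l,0)$ | $1/(5m)$ | $\alpha+2Q(l)$ |
| $L_{jl}$ | $(\mu_j,\mu_l,D)$ | $1/(5m^2)$ | $\alpha+P(j)+Q(l)+Dt$ |

The free parameters are $\alpha,t\in\mathbb R$ and polynomials $P,Q$ of degree at most two. The truth is $\alpha=t=0$ and $P=Q=-\frac12\log(n-1)$. Thus a positive label has probability $1/2$ on $B_0,B_1$. It has probability $1/n$ on the other patterns, which we call *rare*.

**A likely event.** For large $n$, the following hold together with probability at least $0.04$.

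1. Exactly one rare example is positive, and its pattern is some $L_{jl}$.
2. Every pattern count is within a factor $2$ of its mean.
3. The label frequencies on $B_0$ and $B_1$ are within $C/\sqrt n$ of $1/2$.

Indeed, the first event has probability $\frac15(1-\frac3{5N})^{N-1}\ge0.08$. By Chebyshev's inequality and a union bound, the second fails with probability $O(m^4/n)$. Given the second, the third fails with probability at most $0.02$ for suitable $C$. We work on this event.

**Parameters with $Dt\le\frac12\log m$.** Let $u$ be the log-odds at $L_{jl}$. One of $H_j,H'_l$ has log-odds at least $u-\frac12\log m$, and it has at least $n/(10m)$ examples, all negative. By Bernoulli's inequality, the loss on rare examples is at least

$$\log(1+e^{-u})+\frac n{10m}\log\Big(1+\frac{e^u}{\sqrt m}\Big)\ge\log\frac n{10m^{3/2}} .$$

**A better competitor.** Take $\alpha=0$, $Dt=\log m$ and

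$$2P(x)=\log\frac mn-R(x-j)^2,\qquad 2Q(x)=\log\frac mn-R(x-l)^2 .$$

The log-odds is $\log(m/n)$ on $H_j$ and $H'_l$, and $\log(m^2/n)$ on $L_{jl}$. On every other rare pattern it tends to $-\infty$ as $R\to\infty$. For large $R$, the loss on rare examples is therefore at most $\log(n/m^2)+C$.

On $B_0$ and $B_1$, use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(q))\le(a-q)^2/(q(1-q))$. It shows that the competitor exceeds the smallest possible loss there by at most $C(1+nt^2)\le C(1+A^{-2}\log m)$.

**Conclusion.** The competitor beats every parameter with $Dt\le\frac12\log m$ by at least

$$\big(\tfrac12-CA^{-2}\big)\log m-C .$$

This exceeds $1$ once $A$, and then $n$, are large enough. So every ERM teacher has

$$t>\frac{\log m}{2D}\ge c\sqrt{\frac{\log n}n}.$$

One of $|\alpha|$ and $|\alpha+t|$ is at least $t/2$. Hence at least $n/10$ examples have squared $\ell_1$ error at least $c\log n/n$. Summing over the $J$ blocks finishes the proof. ∎

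### A.10 Proposition 4.3

**(a)** Take $K=2$, $V=M=1$ and $p^*=(\frac12,\frac12)$. Let $\tilde x$ be uniform on a sphere of radius $\sqrt\nu$. Choose the dimension $b$ so large that, with probability at least $0.9$, all $N$ representations are at mutual distance at least $\sqrt\nu$. Let the only transformation be a translation that moves the sphere off itself.

Consider $g=(s,-s)$. Set $s(\tilde x_i)=\pm L_X\sqrt\nu/2$ according to the label, and extend $s$ to an $L_X$-Lipschitz function on the sphere. Copy it to the translated sphere, and add a further $\pm L_\Gamma$ at each training patch. This gives a network $f^+$ in the full class that assigns to every observed label the probability

$$\pi=\tfrac12+\tfrac12\tanh\big(L_\Gamma+L_X\sqrt\nu/2\big)\ge\tfrac12+\tfrac\varepsilon5 .$$

Let $\bar f=\frac1N\sum_if(x_i)_{y_i}$. For an ERM teacher, the AM–GM inequality gives $\bar f\ge\pi e^{-1/N}$. For a $\rho$-teacher, convexity and (10) give, outside a further event of probability $0.1$,

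$$\frac{\pi-\bar f}{\pi+\bar f}\le\frac{T(f,f^+)}N\le\frac{\Upsilon(f)}N\le C\Big(\varepsilon^2+\frac1N\Big).$$

In both cases $\bar f-\frac12\ge\varepsilon/10$ under the stated conditions, which proves (a).

**(b)** Take $K=2$, $V=3$ and $M=D=\lfloor(2\delta)^{-1/2}\rfloor$. Use four patterns, in which the first two names have counts $(0,0)$, $(1,0)$, $(2,1)$ and $(0,D)$. The last pattern has probability $D^{-2}\ge2\delta$, and the other three are equally likely. Let the true log-odds be $(0,1,2,0)$.

The log-odds vectors of invariant networks form the subspace $\kappa^\perp$, where $\kappa=(-D-1,\,2D,\,-D,\,1)$.

As in (a), use continuous representations and a translation, so that all training patches are distinct and lie outside $\bigcup_z\mathcal X_z$. Exact ERM then moves the log-odds of each example by $\lambda=2L_\Gamma$ toward its label. Code the labels as $y=\pm1$. As $N\to\infty$, the invariant part of the log-odds converges almost surely to the minimizer $u(\lambda)\in\kappa^\perp$ of

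$$\mathbb E\log\big(1+e^{-yu_j-\lambda}\big),$$

where $j$ is the random pattern. This function is smooth and coercive with a positive definite Hessian, so $u(\lambda)$ is differentiable.

Let $p_j$ be the probability of a positive label on pattern $j$, and let $w_j=\mathbb P(j)\,p_j(1-p_j)$. Put $\xi=u'(0)+2p-\mathbf 1$. Differentiating the stationarity condition at $\lambda=0$ shows that $(w_j\xi_j)_j$ is parallel to $\kappa$. Since $u'(0)\in\kappa^\perp$,

$$\langle\kappa,\xi\rangle=\langle\kappa,2p-\mathbf 1\rangle=D\big(2\tanh\tfrac12-\tanh1\big)\ge0.16\,D .$$

We have $p_4=1/2$, $w_4=1/(4D^2)$ and $w_1,w_2,w_3\ge c$. Therefore

$$u_4'(0)=\xi_4=\frac{\langle\kappa,\xi\rangle/w_4}{\sum_j\kappa_j^2/w_j}\ge cD .$$

For small $\lambda$, the limiting fitted log-odds on the fourth pattern is at least $(cD/2-1)\lambda$, while the true value is $0$. This pattern has probability at least $2\delta$, which proves (b). ∎

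## Appendix B. Limitations

Like the analysis of DLS, ours concerns minimizers and does not study how to find them. The $\rho$-objective is a nonconvex min–max problem, and we give no algorithm or experiments for it.

The upper bounds assume the mixed-feature model and measure error on the training inputs. Theorem 3.9(c) holds for each input separately, not for all inputs at once.

Theorem 4.2 and Proposition 4.3(b) use two classes, dependent feature names and large $M$. Proposition 4.3 concerns the two teachers studied here: a learner that knows the feature names can avoid the $\varepsilon$ term by using an invariant extractor.
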